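# A Log-Convexity Dichotomy for Approximating Optimal Search for a Markovian Target with No Time Information and Arbitrary Detection Values

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper deals with the search for a target that crosses a network at unknown times. The searcher pays for divisible effort on the arcs and gains the value of the arc where the target is first detected. If values may increase along a route, the expected reward is in general neither separable nor concave. For a Markovian target and convex miss probabilities, we determine which detection laws allow the global optimum $R^*$ to be approximated efficiently. For efficiently computable log-convex laws, including the exponential law, we attain reward $(1-\varepsilon)R^*-\eta$ in time polynomial in the input size, the largest expected route length, $1/\varepsilon$ and $\log(1/\eta)$. Budgets, if present, are imposed in expectation. For every other law, approximation within some constant error is NP-hard. We also express the value of the two-sided problem by an integral of minimum cuts, for acyclic networks with the exponential law and non-increasing values.

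## 1. Introduction

This paper deals with the allocation of search effort on a network against a target whose passage times are unknown. The classical methods for a moving target rest on concavity. Brown[5] characterized the plans that maximize the detection probability under the exponential law. Stromquist and Stone[15], Tierney and Kadane[17] and Washburn[18] extended such conditions, or the associated forward-and-backward iteration, to more general payoffs. Without concavity the conditions are only necessary. With indivisible resources, even maximizing the detection probability is NP-hard[6], and recent exact methods use integer programming[12].

Hohzaki, Iida and Teramoto[8] formulated the expected reward problem with no time information. They assumed the exponential law and values that never increase along a path, which makes the reward concave. They observed that the polynomial-time algorithms of resource allocation depend on separability, which their problem lacks, and they pointed to the two-sided problem as the next step. Their order assumption can fail in practice. A smuggler may be worth more when caught near his receiver than at the border, and early effort then spoils a better detection later.

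When effort is free, the problem with arbitrary values is known under other names. For an arbitrary list of paths it is assortment optimization under ranking preferences, which is NP-hard to approximate within any constant factor[2]. For a Markovian target it is an optimal stopping problem and is solvable in polynomial time[4]. That dynamic program breaks down when effort must be bought in advance, because the worth of effort depends on how much of the target's probability survives upstream. We know of no earlier approximation scheme for this case. For the two-sided problem, Iida, Hohzaki and Furui[9] treated a listed set of paths by linear programming, and Washburn and Wood[19] solved a network game with a linear payoff by one minimum cut.

The main purpose of this paper is to settle the Markovian problem for all convex miss probabilities. An approximation scheme exists if the miss probability is log-convex and efficiently computable, with any budgets imposed in expectation (Theorem 1). For every other law there is none unless P = NP (Theorem 2). Thus, among Koopman's classical laws[11], the exponential law lies on the boundary of tractability, while the definite range law and the inverse cube law are hard. The second purpose is to solve the two-sided problem under the assumptions of [8], when the target may choose any path of an acyclic network (Theorem 4).

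Our method borrows three ideas. Submodular problems have exact relaxations over probability distributions, which are rounded with a common quantile[3, 10]. The convex order controls unknown dependence in networks[13]. Problems on node potentials can be decomposed into cuts by level sets[7]. Our objective need not be submodular or supermodular, and the Markov equations do not define a sublattice, so the results of [3, 10] do not apply directly. The new step is to push a relaxed solution upward in the increasing convex order until quantile rounding becomes valid.

The next section describes the model. Section 3 studies a linear relaxation, and Section 4 gives the algorithm. Section 5 proves the hardness results. Section 6 treats the two-sided problem, and Section 7 gives two examples.

## 2. Modeling of Search Problem and Formulation

We make the following assumptions.

- (1) The search space is a directed network with arcs $k=1,\dots,n$.
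- (2) The target starts at a node $s$. At each node it takes an outgoing arc or leaves the network with given probabilities, independently of its past. From every node it eventually leaves. Loops are allowed.
- (3) A plan $\varphi$ puts effort $\varphi_k\ge0$, constant in time, on arc $k$. Each passage through $k$ is detected independently with probability $p_k=1-q_k(\varphi_k)$. The miss probability $q_k$, called the *law*, is continuous, convex and non-increasing, with $q_k(0)=1$ and $q_k(\infty)=0$.
- (4) The searcher gains $V_k$ if the first detection occurs on $k$, and pays $C_k\ge0$ per unit of effort. The values are scaled so that $0\le V_k\le1$. No order among them is assumed.
- (5) The searcher may use a *mixed plan*, that is, a finite lottery over plans. There are $m\ge0$ budgets $\sum_k a_{ik}E\varphi_k\le M_i$, where $a_{ik}\ge0$ and $M_i>0$.

Search with time information is the special case of a time-expanded network.

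We regard each arc $k$ as a *search state* with one successor $k'$. We replace each node by a binary tree of *branching states*. A branching state $u$ leads to $u'$ and $u''$ with probabilities $\beta_u$ and $1-\beta_u$. The exit is a state $o$. The number $N$ of states is linear in the size of the network. Let $L$ be the least integer bounding the expected number of steps from any state to $o$ in the absence of search. In an acyclic network, $L\le N$.

The expected gain $W_u$ from an undetected target in state $u$ is the unique solution of

$$W_o=0,\qquad W_u=\beta_uW_{u'}+(1-\beta_u)W_{u''},\qquad W_k=p_kV_k+(1-p_k)W_{k'}. \tag{1}$$

The expected reward is $R(\varphi)=W_s-\sum_kC_k\varphi_k$, and the problem is

$$(P0)\qquad R^*=\sup\Big\{E\,R(\varphi)\ \Big|\ \sum_ka_{ik}E\varphi_k\le M_i,\ i=1,\dots,m\Big\}.$$

Mixing gives no advantage if $m=0$, or if $R$ is concave as in [8].

A law is *log-convex* if $q>0$ and $\log q$ is convex. Examples are $e^{-\alpha x}$ and its mixtures, such as $(1+\alpha x)^{-b}$. Write $[x]^+=\max\{0,x\}$. The definite range law $[1-x]^+$ and the inverse cube law $1-\operatorname{erf}(x)$ are not log-convex.

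In Sections 3 and 4 all laws are log-convex. Then $-\log q_k$ is concave and strictly increasing, so its inverse $H_k$ is convex. The effort needed for detection probability $p<1$ is

$$\kappa_k(p)=H_k(-\log(1-p)).$$

It is convex and vanishes at $0$, so

$$\kappa_k(\lambda p)\le\lambda\kappa_k(p),\qquad 0\le\lambda\le1. \tag{2}$$

We assume that the data are rational and that $\kappa_k(p)$ can be computed in time polynomial in the input size, the size of $p$ and the number of digits required. Plans are output through their probabilities $p_k$.

It is convenient to let the target move on after a detection and to count only the first one. Multiplying $p_k$ by $\lambda$ then amounts to retaining each detection on $k$ independently with probability $\lambda$. We call this *thinning*.

## 3. Linear Relaxation and Conditions of Its Optimal Solution

Here we replace each number $W_u$ by a probability distribution. All random variables in this section take finitely many values. The quantile function of $X$ is $Q(\omega)=\min\{y\mid\Pr(X\le y)\ge\omega\}$ for $0<\omega<1$. We use two known facts.

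**(F1)** (See Tchen[16].) If $X,X'$ have quantile functions $Q,Q'$ and $\psi$ is supermodular, then $E\psi(X,X')\le\int_0^1\psi(Q(\omega),Q'(\omega))\,d\omega$.

**(F2)** (Strassen[14].) If $E[X-t]^+\le E[X'-t]^+$ for all real $t$, then $X$ and $X'$ can be coupled so that $E(X'\mid X)\ge X$.

Fix $\delta,\zeta\in(0,1)$ and put $\theta=1/(1+\delta)$. Let $\Gamma=\{0,\theta^r,\dots,\theta,1\}$, where $r$ is the least integer with $\theta^r\le\zeta$. For $y\in[0,1]$, let $y^\downarrow\le y\le y^\uparrow$ be the nearest points of $\Gamma$. Then

$$y^\uparrow-y^\downarrow\le\delta y^\downarrow+\zeta. \tag{3}$$

The *rounding* $\tilde Y$ of $Y$ takes the value $Y^\downarrow$ or $Y^\uparrow$ in such a way that $E(\tilde Y\mid Y)=Y$. For $t\in\Gamma$, the function $[y-t]^+$ is linear between grid points. Hence

$$E[\tilde Y-t]^+=E[Y-t]^+,\qquad t\in\Gamma. \tag{4}$$

The unknowns of the relaxation are the following distributions.

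- For each state $u$, the distribution of a variable $X_u$ on $\Gamma$, with $X_o=0$.
- For each branching state $u$, a joint distribution of a pair $(B,B')$ whose marginals are those of $X_{u'}$ and $X_{u''}$. We put $Y_u=\beta_uB+(1-\beta_u)B'$.
- For each search state $k$, a joint distribution of a pair $(B,P)$, where $B$ is distributed as $X_{k'}$ and $P\in\Gamma\setminus\{1\}$. We put $Y_k=B+P[V_k-B]^+$ and $e_k=E\kappa_k(P)$.

We call $B$ and $B'$ the *inputs* of the state. Each $Y_u$ is convex and non-decreasing in each input, since $Y_k=\max\{B,(1-P)B+PV_k\}$. The relaxation is

$$(P1)\qquad R_{LP}=\max\Big\{EX_s-\sum_kC_ke_k\Big\}$$

subject to $\sum_ka_{ik}e_k\le M_i$ for all $i$, and

$$E[X_u-t]^+\le E[Y_u-t]^+,\qquad u\ne o,\ t\in\Gamma. \tag{5}$$

This is a linear program in $O(N|\Gamma|^2)$ probability masses.

**Lemma 1** $R_{LP}\ge\theta R^*-L\zeta$.

**Proof.** Take a plan $\varphi$ with probabilities $p_k$. If $p_k\le\zeta$, put $P=0$ at $k$. Otherwise let $P=p_k^\downarrow$ with probability $\theta p_k/p_k^\downarrow\le1$, and $P=0$ with the remaining probability. By (2), $e_k\le\theta\varphi_k$.

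Let $W^\theta$ solve (1) with each $p_k$ replaced by $EP$. Under $\varphi$, some detection occurs on an arc with $p_k\le\zeta$ with probability at most $L\zeta$. Any other first detection survives the thinning with probability $\theta$. Hence $W_s^\theta\ge\theta W_s-L\zeta$.

Let $X_u$ be the rounding of $W_u^\theta$, and make the members of each pair independent. Then $EY_u\ge W_u^\theta$, so (4) and Jensen's inequality give (5). The objective is at least $\theta R(\varphi)-L\zeta$. For a feasible mixed plan, the average of these solutions also satisfies the budgets. **Q.E.D.**

Call an optimal solution of (P1) *saturated* if it maximizes $\sum_u\sum_{t\in\Gamma}E[X_u-t]^+$ among all optimal solutions. A second linear program finds one. Let $Q_u$ be the quantile function of $X_u$.

**Lemma 2** *In a saturated solution, replace the pair at each branching state $u$ by $(Q_{u'}(\omega),Q_{u''}(\omega))$ with $\omega$ uniform. The solution remains saturated, and $X_u$ is then distributed as $\tilde Y_u$ for every $u\ne o$.*

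**Proof.** The function $[\beta b+(1-\beta)b'-t]^+$ is supermodular in $(b,b')$. By (F1), the replacement does not decrease the right side of (5). It changes no $X_u$ and no $e_k$, so the solution remains saturated.

Suppose that $X_u$ and $\tilde Y_u$ have different distributions. By (4) and (5),

$$E[X_u-t]^+\le E[\tilde Y_u-t]^+,\qquad t\in\Gamma.$$

These numbers determine a distribution on $\Gamma$, so one of the inequalities is strict. By piecewise linearity, the inequalities hold for all real $t$. Thus (F2) gives a transition kernel that carries the distribution of $X_u$ to that of $\tilde Y_u$ and whose mean at each point $b$ is at least $b$.

Give $X_u$ this new distribution, and apply the kernel independently to every input coming from $u$. The marginal conditions still hold, and no $e_k$ changes. Each $[Y_v-t]^+$ is convex and non-decreasing in each input. By Jensen's inequality, no right side of (5) decreases, including that for $v=u$. The new left side for $u$ equals its old right side. The new solution is therefore feasible, and $EX_s$ has not decreased. The sum defining saturation has strictly increased, which is a contradiction. **Q.E.D.**

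Fix the solution of Lemma 2, and let $Z_u$ be the quantile function of $Y_u$. For each $\omega$ we define a plan by

$$p_k(\omega)=\frac{Z_k(\omega)-Q_{k'}(\omega)}{V_k-Q_{k'}(\omega)}\quad\text{if }Q_{k'}(\omega)<V_k,\qquad p_k(\omega)=0\quad\text{otherwise}. \tag{6}$$

The next lemma says that $Q(\omega)$ almost solves (1) for this plan, and that these plans need no more effort on average than (P1) charged. Part (ii) is the only place where log-convexity is needed in place of convexity.

**Lemma 3** *(i) We have $0\le p_k(\omega)<1$ and*

$$Z_u=\beta_uQ_{u'}+(1-\beta_u)Q_{u''},\qquad Z_k=p_kV_k+(1-p_k)Q_{k'}\ge Q_{k'}. \tag{7}$$

*(ii) $\int_0^1\kappa_k(p_k(\omega))\,d\omega\le e_k$.*

*(iii) The residual $d_u=Q_u-Z_u$ satisfies $\int_0^1d_u\,d\omega=0$ and $|d_u|\le\delta\min\{Q_u,Z_u\}+\zeta$.*

**Proof.** (i) The first equation holds because its right side is non-decreasing and left-continuous in $\omega$. At a search state, $B<V_k$ implies $B\le Y_k<V_k$, and $B\ge V_k$ implies $Y_k=B$. Put $\omega_0=\Pr(B<V_k)$. Then $Q_{k'}\le Z_k<V_k$ for $\omega\le\omega_0$, and $Z_k=Q_{k'}\ge V_k$ for $\omega>\omega_0$. This proves (i).

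(ii) We may assume $\omega_0>0$. Put $g(y)=-\log(V_k-y)$, and extend $H_k$ by zero to negative arguments, which keeps it convex. On the event $B<V_k$ we have $1-P=(V_k-Y_k)/(V_k-B)$, so

$$\kappa_k(P)=H_k\big(g(Y_k)-g(B)\big).$$

Since $H_k$ is convex and $g$ is increasing, $-H_k(g(y)-g(b))$ is supermodular. Applying (F1) conditionally on this event gives

$$\int_0^{\omega_0}H_k\big(g(Z_k)-g(Q_{k'})\big)\,d\omega\le e_k.$$

The integrand is $\kappa_k(p_k(\omega))$, and $p_k(\omega)=0$ for $\omega>\omega_0$.

(iii) Lemma 2 gives $EX_u=EY_u$ and $Z_u^\downarrow\le Q_u\le Z_u^\uparrow$. Now use (3). **Q.E.D.**

## 4. Method for Globally Near-Optimal Solution

Here we turn the relaxation into an algorithm. Let $\varepsilon,\eta\in(0,1)$ be given.

(Step1) Let $j$ be the least positive integer with $32Lj2^{-j}\le\eta$. Set $\zeta=2^{-j}$, $T=2Lj$ and $\delta=1/\lceil17T/\varepsilon\rceil$.

(Step2) Find a saturated solution of (P1).

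(Step3) List the $O(N|\Gamma|^2)$ distinct plans given by (6), add the zero plan, and evaluate each by (1).

(Step4) Find the best feasible lottery over this list as a basic optimal solution of a linear program.

**Theorem 1** *Suppose that all laws are log-convex and computable as in Section 2. The algorithm returns a feasible mixture of at most $m+1$ plans with expected reward at least $(1-\varepsilon)R^*-\eta$. Its running time is polynomial in the input size, $L$, $1/\varepsilon$ and $\log(1/\eta)$. In particular, it returns a single plan when $m=0$.*

**Proof.** We have $|\Gamma|=O(\delta^{-1}\log(1/\zeta))$, and the grid points have polynomial size. The program in (Step4) has $m+1$ constraints besides non-negativity. This gives the running time and the number of plans. To prove the guarantee, we first treat the values of $\kappa_k$ as exact.

Let $\Pi$ be the transition matrix, without search, on the states other than $o$. Markov's inequality gives $\Pi^{2L}\mathbf1\le\frac12\mathbf1$, so $\Pi^T\mathbf1\le\zeta\mathbf1$. Also $(1+\delta)^T\le2$ and $2\delta T\le1$.

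Fix $\omega$. Let $\Pi_p$ be $\Pi$ with each row $k$ multiplied by $1-p_k(\omega)$. Let $b$ have entries $p_k(\omega)V_k$ at search states and $0$ elsewhere. The true gains $W$ of the plan satisfy $W=b+\Pi_pW$. By (7), $Z=b+\Pi_pQ$. Hence $Q-W=(I-\Pi_p)^{-1}d$. Put $h=(I-\Pi)^{-1}d$ and $h_o=0$. The identity

$$(I-\Pi_p)^{-1}=(I-\Pi)^{-1}-(I-\Pi_p)^{-1}(\Pi-\Pi_p)(I-\Pi)^{-1}$$

yields

$$Q_s-W_s=h_s-\sum_kf_kh_{k'}, \tag{8}$$

where $f_k=p_k\,((I-\Pi_p)^{-1})_{sk}$ is the probability that the first detection is on $k$. Since $\Pi$ does not depend on $\omega$, Lemma 3(iii) gives $\int_0^1h_s\,d\omega=0$.

We next bound $h$. Lemma 3 gives $Q\le(1+\delta)(b+\Pi_pQ)+\zeta\mathbf1$. Iterating this $T$ times and using $Q\le\mathbf1$, we obtain

$$Q\le2W+4T\zeta\mathbf1.$$

Lemma 3 also gives $\Pi Q\le Z\le(1+\delta)Q+\zeta\mathbf1$, so $\Pi^iQ\le2(Q+T\zeta\mathbf1)$ for $i\le T$. Since $|d|\le\mathbf1$ and $L\le T$,

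$$\begin{aligned}|h|&\le\sum_{i<T}\Pi^i(\delta Q+\zeta\mathbf1)+(I-\Pi)^{-1}\Pi^T\mathbf1\\&\le2\delta TQ+3T\zeta\mathbf1\ \le\ 4\delta TW+7T\zeta\mathbf1.\end{aligned} \tag{9}$$

Let $\hat R$ be the expected reward of the lottery that draws $\omega$ uniformly. This lottery is feasible by Lemma 3(ii). Put $S=\int_0^1\sum_kf_kW_{k'}\,d\omega$. From (8), (9), Lemma 3(ii) and $\sum_kf_k\le1$,

$$\hat R\ge R_{LP}-4\delta TS-7T\zeta. \tag{10}$$

The quantity $S$ is the expected value of the arc of the *second* detection, counted as zero if there is none. Thin all plans of the lottery by $1/2$. The first retained detection is the original first one with probability $1/2$, and the original second one with probability $1/4$. By (2), each effort falls to at most half. Therefore

$$R^*\ge\tfrac12\hat R+\tfrac14S. \tag{11}$$

Combining (10), (11) and Lemma 1, we have

$$(1-8\delta T)\hat R\ge(1-17\delta T)R^*-8T\zeta\ge(1-\varepsilon)R^*-\eta/2.$$

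The output of (Step4) has reward at least $\max\{\hat R,0\}$, which is at least the left side.

Finally we account for precision. Use lower approximations of $\kappa_k$ with error at most $\tau$, and in (Step4) raise $M_i$ by $\tau\sum_ka_{ik}$. Lemmas 1 and 2 are unaffected, and Lemma 3(ii) holds with $e_k+\tau$. The budgets are exceeded by a factor of at most $1+\tau'$, where $\tau'=2\tau\sum_{i,k}a_{ik}/M_i$. If $\tau'\le1$, the thinned lottery in (11) remains feasible, and the guarantee falls by at most $2\tau\sum_kC_k$. Thinning the output by $1-\tau'$ restores feasibility and loses at most $\tau'$. A choice of $\tau$ with polynomially many digits keeps the total loss below $\eta/2$. **Q.E.D.**

**Corollary 1** *For acyclic networks and laws $q_k(x)=e^{-\alpha_kx}$, problem (P0) has a fully polynomial-time approximation scheme.*

**Proof.** Let $\pi_k$ be the probability that the route contains $k$, and put $\Delta_k=\pi_k\alpha_kV_k-C_k$. Then $R(\varphi)\le\sum_k\Delta_k\varphi_k$, so the zero plan is optimal if all $\Delta_k\le0$. If $\Delta_k>0$, effort $x$ on $k$ alone earns at least $\Delta_kx-\alpha_k^2x^2/2$. A small feasible $x$ gives a positive lower bound on $R^*$ of polynomial size. Take $\eta$ to be $\varepsilon$ times this bound. **Q.E.D.**

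## 5. Necessity of the Assumptions

We now show that log-convexity cannot be weakened. For a law $q$ and real $z$, define

$$\Theta(z)=\min_{x\ge0}\{zq(x)+x\}.$$

This function is concave and continuous.

**Lemma 4** *If $q$ is not log-convex, there are $z>0$ and $\rho>1$ such that*

$$J=2\Theta(z)-\Theta(\rho z)-\Theta(z/\rho)>0.$$

**Proof.** Otherwise $\Theta(e^y)$ is convex in $y$. Since $\Theta$ is also concave, its left and right derivatives agree for $z>0$, and $z\Theta'(z)$ is non-decreasing.

Let $x>0$ be a point where $q$ is positive and differentiable. Then $q'(x)<0$, and $x$ attains the minimum for $z(x)=-1/q'(x)$. Hence $\Theta'(z(x))=q(x)$. As $z(x)$ is non-decreasing, so is $-q(x)/q'(x)=z(x)\Theta'(z(x))$. Thus $(\log q)'$ is non-decreasing, and $\log q$ is convex where $q>0$. A convex function cannot tend to $-\infty$ at a finite point. So $q>0$ everywhere and $q$ is log-convex, a contradiction. **Q.E.D.**

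**Theorem 2** *For every law $q$ that is not log-convex, there is $\varepsilon_q>0$ such that estimating $R^*$ within $\varepsilon_q$ is NP-hard. This holds for acyclic networks with $m=0$ and $q_k=q$ on all arcs.*

**Proof.** Take a cubic graph with $\nu$ vertices and independence number $\iota$. For some constant $\varepsilon_0>0$, estimating $\iota/\nu$ within $\varepsilon_0$ is NP-hard[1].

Choose $c>0$ such that $1-q(x)-cx$ has a unique maximizer $x^*$ and $x^*>0$. All but countably many $c<-q'(0+)$ will do. With $z,\rho,J$ from Lemma 4, put

$$p^*=1-q(x^*),\quad g=p^*-cx^*>0,\quad V_D=\frac{\rho p^*}{\rho-1},\quad F(\sigma)=\frac{z}{V_D}\{1+(\rho-1)\sigma\}.$$

Let $F_1=F(1)-F(0)$. Constants $\xi>0$ and $\lambda$ are fixed below. We describe the motion by masses and normalize afterwards. There are arcs $\mathsf A_i,\mathsf B_i$ for each vertex $i$, and an arc $\mathsf D_{ij}$ for each ordered pair of adjacent vertices.

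- $\mathsf A_i$ receives mass $1+3\xi F_1$ from the start. Its cost is $0$ and its value is $(g+\xi\lambda)/(1+3\xi F_1)$. It leads to $\mathsf B_i$ and the three arcs $\mathsf D_{ij}$ in the proportions $1:\xi F_1:\xi F_1:\xi F_1$.
- $\mathsf D_{ij}$ also receives mass $\xi F(0)$ from the start. Its cost is $\xi$, its value is $V_D$, and it leads to $\mathsf B_j$.
- $\mathsf B_j$ has cost $c$ and value $1$, and leads to the exit.

Connecting arcs have value $0$, so searching them never helps.

Let $\sigma_i$ be the miss probability on $\mathsf A_i$. By continuity we may allow all $\sigma_i\in[0,1]$. Let $x_i$ be the effort on $\mathsf B_i$, and put $p_i=1-q(x_i)$. Mass $\xi F(\sigma_i)$ enters $\mathsf D_{ij}$. With the best effort there, the gain from this mass less the cost of $\mathsf D_{ij}$ is $\xi\phi(\sigma_i,p_j)$, where

$$\phi(\sigma,p)=F(\sigma)V_D-\Theta\big(F(\sigma)(V_D-p)\big).$$

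The total reward is therefore

$$\nu g-\sum_i\Delta(\sigma_i,x_i)+\xi\Psi, \tag{12}$$

where

$$\Delta(\sigma,x)=\sigma\{g-1+q(x)+cx\}+(1-\sigma)cx,\qquad\Psi=\lambda\sum_i(1-\sigma_i)+\sum_{(i,j)}\phi(\sigma_i,p_j).$$

The function $\Delta$ is continuous and non-negative, and tends to infinity with $x$. It vanishes only at $(0,0)$ and $(1,x^*)$, which we call *off* and *on*.

Since $V_D-p^*=V_D/\rho$, we have

$$\phi(1,p^*)-\phi(1,0)-\phi(0,p^*)+\phi(0,0)=-J.$$

Set $\lambda=3\{\phi(1,0)+\phi(0,p^*)-2\phi(0,0)\}-J$. Suppose that the vertices of a set $I$ are on and the others are off. If $I$ spans $e(I)$ edges, then

$$\Psi=\nu\{\lambda+3\phi(0,0)\}+J\{|I|-2e(I)\}.$$

The maximum of $|I|-2e(I)$ is $\iota$.

Put $\tau=J\varepsilon_0/3$. Each vertex occurs in seven terms of $\Psi$, which are bounded and uniformly continuous. Moving one vertex to the nearer zero of $\Delta$ thus changes $\Psi$ by at most a constant $K$. By compactness there is $d>0$ such that the change is at most $\tau$ whenever $\Delta(\sigma_i,x_i)<d$. Choose $\xi\le d/K$ with $g+\xi\lambda>0$. Each such move then lowers (12) by at most $\xi\tau$. So the supremum of (12) is within $\xi\tau\nu$ of its maximum over on–off configurations.

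Divide by the total mass, which is a constant times $\nu$, and scale all values and costs so that the values lie in $[0,1]$. We obtain

$$|R^*-b_0-b_1\iota/\nu|\le b_1\varepsilon_0/3,$$

where $b_0$ and $b_1>0$ depend only on $q$.

The construction uses finitely many constants. Every route has at most three searched arcs, and a plan with non-negative reward costs at most $1$. Replacing the constants by close rationals therefore changes $R^*$ by at most $b_1\varepsilon_0/3$, uniformly in $\nu$. Any $\varepsilon_q<b_1\varepsilon_0/3$ has the stated property. **Q.E.D.**

The next theorem explains why budgets are imposed in expectation.

**Theorem 3** *Unless P = NP, maximizing $R(\varphi)$ over single plans with $\sum_k\varphi_k\le M$ has no fully polynomial-time approximation scheme, even for acyclic networks and the exponential law.*

**Proof.** We ask whether a graph with $\nu$ vertices, $\nu$ large, has a clique of size $r\ge2$. Use the arcs $\mathsf A_i,\mathsf B_i$ above, with laws $e^{-\nu^2x}$ and $e^{-x}$ respectively. Take $c=1/2$, so that $x^*=\log2$ and $p^*=1/2$, and put $\xi=\nu^{-8}$.

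Omit the arcs $\mathsf D_{ij}$. Give $\mathsf A_i$ mass $1+\xi\deg(i)$ and value $g/(1+\xi\deg(i))$. It leads to $\mathsf B_i$ with weight $1$ and to each adjacent $\mathsf B_j$ with weight $\xi$. The reward is (12) with $\Psi=\sum_{(i,j)}\sigma_ip_j$. Set $M=(r+\frac12)\log2$.

If there is a clique, turn it on and put effort $1/(4\nu)$ on every other $\mathsf A_i$. This plan is feasible and earns at least $\nu g+\xi\{\binom r2-o(1)\}$.

Conversely, a plan earning at least $\nu g$ has $\Delta(\sigma_i,x_i)\le\nu^{-6}$ for all $i$. If $\sigma_i\ge1/2$, this forces $x_i=\log2+O(\nu^{-3})$ and $\sigma_i=1-O(\nu^{-6})$. Otherwise it forces $x_i,\sigma_i=O(\nu^{-6})$. The budget allows at most $r$ vertices of the first kind. Without a clique, the reward is thus at most $\nu g+\xi\{\binom r2-1+o(1)\}$.

The relative gap is of order $\nu^{-9}$, and it survives rounding $g$ and $M$ to $O(\log\nu)$ digits. **Q.E.D.**

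## 6. Two-Sided Problem

Here the target chooses its route to minimize the reward. The network is acyclic, every arc lies on an $s$–$t$ path, and all such paths are available. As in [8], $q_k(x)=e^{-\alpha_kx}$, the values $V_k>0$ do not increase along any path, and a plan must satisfy $\sum_k\varphi_k\le M$, where $M>0$. The values need not be scaled.

The expected gain $G(\varphi,l)$ on a path $l$ is then concave in $\varphi$ by [8, Eq.(2)]. By the minimax theorem, the value of the game is

$$v^*=\max_\varphi\Big\{\min_lG(\varphi,l)-\sum_kC_k\varphi_k\Big\}.$$

For prices $c_k>0$ and a level $z\ge0$, give arc $k$ the capacity

$$\gamma_k(z)=\frac{c_k}{\alpha_k(V_k-z)}\quad\text{if }z<V_k,\qquad\gamma_k(z)=\infty\quad\text{otherwise}.$$

Let $\chi(z)$ be the minimum $s$–$t$ cut capacity. It is non-decreasing, and it is finite exactly on an interval $[0,\bar w)$. Every cut has an arc with $V_k\le\bar w$, so $\int_0^{\bar w}\chi(z)\,dz=\infty$. For $z<\bar w$, let $U(z)$ be the smallest source side of a minimum cut.

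**Lemma 5** *(i) If $z<z'<\bar w$, then $U(z')\subseteq U(z)$.*

*(ii) The least value of $\sum_kc_k\varphi_k$ among all $\varphi\ge0$ gaining at least $w$ on every path is $\int_0^w\chi(z)\,dz$. For $w<\bar w$ it is attained by*

$$\varphi_k^w=\frac1{\alpha_k}\int_{\{0\le z<w\,\mid\,k\text{ leaves }U(z)\}}\frac{dz}{V_k-z}. \tag{13}$$

**Proof.** (i) Write $U=U(z)$ and $U'=U(z')$. Let $E_1$ be the arcs from $U\cap U'$ to $U'\setminus U$, and $E_2$ the arcs from $U'\setminus U$ to the complement of $U'$. Decompose a maximum flow at level $z$ into paths. It saturates $E_1$, and no flow path returns to $U$ after leaving it.

A flow path through $k\in E_1$ therefore uses no other arc of $E_1$ and later uses some $j\in E_2$. We have $V_k\ge V_j>z'$, so $\gamma_k(z')/\gamma_k(z)\le\gamma_j(z')/\gamma_j(z)$. Summing with the path flows as weights gives

$$\sum_{k\in E_1}\gamma_k(z')\le\sum_{j\in E_2}\gamma_j(z').$$

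Hence $U\cap U'$ is a minimum cut at level $z'$, and $U'\subseteq U$.

(ii) Given $\varphi$, let $W_u$ be the least gain over paths from $u$ to $t$. An arc $k=(u,v)$ satisfies

$$W_u\le V_k-(V_k-W_v)e^{-\alpha_k\varphi_k}. \tag{14}$$

If $W_u>W_v$, this implies $V_k>W_u$ and $c_k\varphi_k\ge\int_{W_v}^{W_u}\gamma_k(z)\,dz$. For $0\le z<W_s$, the set $\{u\mid W_u>z\}$ is a cut. Summing over the arcs gives $\sum_kc_k\varphi_k\ge\int_0^{W_s}\chi(z)\,dz$.

The plan (13) has cost $\int_0^w\chi(z)\,dz$. Now let $W_u$ denote the length of $\{0\le z<w\mid u\in U(z)\}$, so that $W_s=w$ and $W_t=0$. By (i), an arc $(u,v)$ with $W_u>W_v$ leaves $U(z)$ exactly for $z$ between $W_v$ and $W_u$. It satisfies (14) with equality. Other arcs get no effort and also satisfy (14). Backward induction along any path shows that its gain is at least $w$. **Q.E.D.**

**Theorem 4** *Under the assumptions of this section, let $\chi_\mu$ be $\chi$ for the prices $c_k=C_k+\mu$.*

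*(i) The value of the game is*

$$v^*=\inf_{\mu>0}\Big\{\mu M+\int_0^\infty[1-\chi_\mu(z)]^+dz\Big\}. \tag{15}$$

*(ii) If all $C_k=0$, take $c_k=1$ and determine $w$ by $\int_0^w\chi(z)\,dz=M$. Then $v^*=w$, and (13) is an optimal plan, non-decreasing in $M$ on every arc. With $W_u$ as defined last, fix a maximum flow $y^z$ at each level $z$. It is optimal for the target to leave each node $u$ in proportion to $y^{W_u}$.*

**Proof.** (i) By Lagrangean duality, $v^*$ is the infimum over $\mu\ge0$ of

$$\mu M+\sup_{\varphi\ge0}\Big\{\min_lG(\varphi,l)-\sum_k(C_k+\mu)\varphi_k\Big\}.$$

This expression exceeds its value at $0$ by at most $\mu M$, so we may take $\mu>0$. By Lemma 5, the supremum equals $\sup_w\int_0^w(1-\chi_\mu(z))\,dz$. Since $\chi_\mu$ is non-decreasing, (15) follows.

(ii) The claims about $v^*$ and the plan follow from Lemma 5. By continuity, $\{u\mid W_u\ge z\}$ is a minimum cut at level $z$ for $0<z\le w$, and so is $\{u\mid W_u>z\}$ for $0\le z<w$. An arc $k=(u,v)$ is thus saturated by both $y^{W_u}$ and $y^{W_v}$ if $W_u>W_v$, and is unused by both if $W_u<W_v$. In every case,

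$$y_k^{W_u}e^{-\alpha_k\varphi_k^w}=y_k^{W_v}.$$

Start the target with mass $\chi(w)$. By flow conservation and induction from $s$, the undetected mass entering $k$ is $y_k^{W_u}$ and that leaving it is $y_k^{W_v}$. Equality holds in (14) on all arcs used, so the remaining gain at a visited node $v$ is $W_v$. The derivative of the total gain with respect to $\varphi_k$ is therefore

$$\alpha_ky_k^{W_v}(V_k-W_v)\le1,$$

with equality if $\varphi_k^w>0$. Since $\varphi^w$ uses the whole budget, concavity shows that it is a best reply. Hence this target strategy holds the searcher to $w$. **Q.E.D.**

## 7. Numerical Examples

**(1) Failure of the local conditions.** Take one path of two arcs with the law $e^{-x}$, values $(0.1,\,1)$ and costs $(0.001,\,0.02)$. The plan $(\log100,\,0)$ has reward $0.094$. It is a strict local maximum and cannot be improved by changing either effort alone. The plan $(0,\,\log50)$ has reward $0.902$. A method that only checks the Kuhn-Tucker conditions can thus stop far from the optimum.

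**(2) An evading target.** Consider the five paths of the basic case in [8], where $\alpha_k=0.2$, $C_k=1$ and $M=5$. The three initial arcs, with values $20$, $18$ and $19$, form a minimum cut at every level. Therefore

$$\chi_0(z)=5\Big(\frac1{20-z}+\frac1{18-z}+\frac1{19-z}\Big).$$

This equals $1$ at $w=3.956$. Formula (13) gives the efforts $1.10$, $1.24$ and $1.17$, which are within the budget. The value of the game is $0.446$, compared with the reward $1.03$ reported in [8] against a target that selects its path uniformly.

## 8. Conclusions

We have classified the convex detection laws for the search of a Markovian target with arbitrary values. Efficiently computable log-convex laws admit an approximation scheme, with budgets imposed in expectation, and no other law does unless P = NP. Neither separability nor concavity of the reward is needed. For the exponential law and non-increasing values on an acyclic network, the two-sided problem separates by levels into nested minimum cuts.

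The linear programs of Section 4 are large, and we make no claim about their practical speed. It remains open whether the dependence on $1/\varepsilon$ can be made logarithmic and whether the dependence on $L$ can be removed for networks with loops. The two-sided problem with arbitrary values is also left unsolved.
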